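# Exact Tolerances for Gradient-Related Projection Methods on Closed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, over a closed set, of a function that is bounded below there and has an $L$-Lipschitz gradient. Each iteration projects a step along a direction that differs from the negative gradient by at most $\theta$ times the steepest feasible slope. For every $\theta<1$, a constant steplength $\lambda$ with $\lambda L<(1-\theta^2)/(1+\theta^2)$ drives this slope below $\epsilon$ in $O(\epsilon^{-2})$ iterations, and all limit points are critical. No constraint qualification, $\epsilon$-active set or linesearch is needed. We find the corresponding bound for convex sets and show that, for $0<\theta<1$, the method can cycle beyond either bound. The objective need not decrease at each step. If it is required to, the threshold for $\theta$ on general closed sets falls from $1$ to $1/2$.

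## 1. Introduction

We are concerned with the problem

$$\textbf{P}\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C, \tag{1}$$

where $C\subset R^n$ is nonempty and closed. Throughout, the gradient $g$ of $f$ is Lipschitz continuous on $R^n$ with constant $L>0$, and $f\ge f_*>-\infty$ on $C$. The main example is a set defined by nonlinear equations and bounds.

A projection method for P moves from a feasible point $x$ to a feasible point closest to $x+\lambda q$. The classical choice is $q=-g(x)$. Dembo and Sahi [5, Section 5] proposed projecting other gradient-related directions as well. They protect the step by backtracking until it passes two descent tests, one on the objective and one on the angle between the step and the gradient. Their convergence argument also needs the resulting steps to be sufficiently long, which the tests alone do not ensure.

This raises a quantitative question. **How far may the projected direction be from the negative gradient, and do the descent tests widen this margin or narrow it?**

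We measure the deviation against the steepest feasible slope $r(x)$. On a convex set no larger unit is possible, since at any point a deviation of size $r(x)$ can bring the method to a halt. The difficulty is that $r$ is discontinuous. Just short of a constraint it may be large although almost no progress is available, and a step of fixed length may then go uphill.

We show that these uphill steps are harmless. Any fraction $\theta<1$ of $r(x)$ is tolerated on every closed set, provided the steplength is constant and below an explicit bound (Section 3). We determine this bound exactly, for closed sets and for convex sets (Section 4). By contrast, a method that insists on descent can tolerate every $\theta<1/2$ on general closed sets, but no $\theta>1/2$ (Section 5).

For $\theta=0$, the criticality of limit points on closed sets is due to Olikier and Waldspurger [10] and Pauwels [12]. The error estimate of Xu, Jin and Yang [20] yields an $O(\epsilon^{-2})$ bound when $\theta$ is small. To our knowledge, the full range $\theta<1$, the exact steplength bounds and the threshold $1/2$ are new. Section 6 gives further comparisons.

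## 2. Background and Notation

Norms are Euclidean. We write $[z]^+$ for the set of points of $C$ closest to $z$. Any one of them may be chosen.

**Definition 2.1 (Steepest feasible slope)**

*For $x\in C$ let*

$$r(x)=\max\Big\{0,\ \limsup_{z\to x,\ z\in C\setminus\{x\}}\frac{-g(x)^\top(z-x)}{\|z-x\|}\Big\},$$

*with $r(x)=0$ if $x$ is isolated. The point $x$ is* **critical** *if $r(x)=0$.*

Critical points are also called Bouligand stationary. If $C$ is convex, $r(x)$ is the distance from $-g(x)$ to the normal cone at $x$, and $r$ is lower semicontinuous [3].

**Definition 2.2 ($\theta$-related directions)**

*The* **error** *of a direction $q$ at $x$ is $e=q+g(x)$. The direction is* **$\theta$-related** *if $\|e\|\le\theta r(x)$.*

We do not require $q$ to be a feasible direction.

**Definition 2.3 (Residual)**

*For $x\in C$, $\lambda>0$ and $y\in[x+\lambda q]^+$, put*

$$v=(y-x)/\lambda,\qquad \nu=q-v,\qquad w=g(y)-g(x).$$

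*The* **residual** *at $y$ is*

$$\xi=g(y)+\nu=w+e-v. \tag{2}$$

We treat two cases together. In the **general case** $C$ is any closed set and $\eta=1/2$. In the **convex case** $C$ is convex and $\eta=1$.

**Lemma 2.1 (The residual bounds the slope)**

*For every $z\in C$,*

$$\nu^\top(z-y)\le(1-\eta)\|z-y\|^2/\lambda. \tag{3}$$

*Moreover $q^\top v\ge\eta\|v\|^2$ and $r(y)\le\|\xi\|$.*

**Proof:**

The point that was projected is $y+\lambda\nu$. Expanding $\|\lambda\nu\|^2\le\|y+\lambda\nu-z\|^2$ gives (3) with $\eta=1/2$. With $\eta=1$, (3) is the usual characterization of the projection onto a convex set. Taking $z=x$ gives the second claim. For the third, substitute $\nu=\xi-g(y)$ in (3), divide by $\|z-y\|$ and let $z\to y$.

Q.E.D.

## 3. A Convergent Framework without Descent

**Algorithmic Framework (Constant steplength)**

> **START** with $x_0\in C$ and $\lambda>0$.
>
> **FOR** $k=0,1,2,\dots$
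>
> choose a direction $q_k$, with error $e_k=q_k+g(x_k)$;
>
> choose $x_{k+1}\in[x_k+\lambda q_k]^+$;
>
> set $v_k=(x_{k+1}-x_k)/\lambda$, $\ \nu_{k+1}=q_k-v_k$, $\ \xi_{k+1}=g(x_{k+1})+\nu_{k+1}$.

The last line only names quantities used in the analysis.

A small example shows what has to be controlled. Minimize $x_1+\frac12x_2^2$ subject to $x_1\ge0$, starting from $(\delta,0)$ with $0<\delta<\lambda<1$. The slope there is $1$, so $q=(-1,\theta)$ is $\theta$-related. One step has the following effect.

| point | objective | slope |
|---|---|---|
| $(\delta,0)$ | $\delta$ | $1$ |
| $(0,\lambda\theta)$ | $\lambda^2\theta^2/2$ | $\lambda\theta$ |

For any $\theta\in(0,1)$, the objective rises if $\delta$ is small enough. However, the slope falls, and with it the error allowed at the next step. We need an inequality that weighs these two effects against each other.

**Definition 3.1 (Limiting steplengths)**

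*Let $t_*\approx0.2956$ be the real root of $t^3+t^2+3t=1$. For $0\le t<1$ define*

$$\Lambda_{\rm gen}(t)=\frac{1-t^2}{1+t^2},\qquad
\Lambda_{\rm cvx}(t)=\begin{cases}\dfrac{2}{1+t}, & t\le t_*,\\[2ex] \dfrac{\sqrt{(1-t^2)(3+t^2)}}{1+t^2}, & t>t_*.\end{cases}$$

*We write $\Lambda$ for the function belonging to the case at hand.*

It is convenient to put

$$m=\frac{1-t^2}{1+t^2},\qquad S=\frac{2t}{1+t^2},\qquad\text{so that}\quad m^2+S^2=1,\quad t^2=\frac{1-m}{1+m}.$$

Call $t$ **small** if we are in the convex case and $t\le t_*$. Whenever $t$ is not small,

$$\Lambda(t)^2=m^2+(4\eta-2)m. \tag{4}$$

We also record the identities

$$(1+S)^2-(m^2+2m)=\frac{2(1+t)(t^3+t^2+3t-1)}{(1+t^2)^2},\qquad 1+S-\frac2{1+t}=\frac{t^3+t^2+3t-1}{(1+t)(1+t^2)}. \tag{5}$$

They show that the two branches of $\Lambda_{\rm cvx}$ meet at $t_*$. Thus $\Lambda$ is continuous and strictly decreasing in both cases.

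**Lemma 3.1 (One-step inequality)**

*Let $0<t<1$ and $\lambda L\le\Lambda(t)$. For every $x\in C$, every $q$ and every $y\in[x+\lambda q]^+$,*

$$f(y)\le f(x)-\lambda c(t)\Big(\|\xi\|^2-\frac{\|e\|^2}{t^2}\Big), \tag{6}$$

*where $c(t)=\dfrac{t(1+t)}{2(1-t)}$ if $t$ is small and $c(t)=\dfrac{1+t^2}{4}$ otherwise.*

**Proof:**

Put $a=\Lambda(t)$ and $L'=a/\lambda\ge L$. The function $\phi=f+\frac{L'}2\|\cdot\|^2$ is convex and has a $2L'$-Lipschitz gradient. Hence [9, Theorem 2.1.5]

$$\phi(x)\ge\phi(y)+\nabla\phi(y)^\top(x-y)+\frac1{4L'}\|\nabla\phi(y)-\nabla\phi(x)\|^2 .$$

In terms of $f$ this reads

$$\frac{f(y)-f(x)}{\lambda}\le g(x)^\top v+\frac12w^\top v+\frac1{4a}\big(a^2\|v\|^2-\|w\|^2\big).$$

The last bracket is nonnegative, so $1/(4a)$ may be replaced by any $K\ge1/(4a)$. By Lemma 2.1, $g(x)^\top v\le e^\top v-\eta\|v\|^2$. Substituting $w=v-e+\xi$ from (2), we obtain $f(y)-f(x)\le\lambda Q$, where

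$$Q=-\Big(\eta-\tfrac12+K(1-a^2)\Big)\|v\|^2+\Big(2K+\tfrac12\Big)e^\top v-\Big(2K-\tfrac12\Big)\xi^\top v-K\|e-\xi\|^2 .$$

There are two situations.

1. *$t$ is not small.* Take $K=1/(4m)$, which is permitted because $a\ge m$. By (4), the coefficient of $\|v\|^2$ is $-(1-m^2)/(4m)$. Completing the square gives

$$Q=\frac{\|e\|^2}{2(1-m)}-\frac{\|\xi\|^2}{2(1+m)}-\frac{1-m^2}{4m}\Big\|v-\frac{e}{1-m}+\frac{\xi}{1+m}\Big\|^2 .$$

The first two terms equal $c(t)(\|e\|^2/t^2-\|\xi\|^2)$, and the third is nonpositive.

2. *$t$ is small.* Here $\eta=1$ and $a=2/(1+t)$. Take $K=(1+t)^2/(8(1-t))$, which exceeds $1/(4a)=(1+t)/8$. Comparing coefficients verifies that

$$\begin{aligned}Q={}&c(t)\Big(\frac{\|e\|^2}{t^2}-\|\xi\|^2\Big)-\frac{1-3t-t^2-t^3}{2t(1-t)^3}\,\|e-t\xi\|^2\\&-\frac1{8(1-t)^3}\,\big\|(1-t)^2v-(3+t^2)e+(t^2+4t-1)\xi\big\|^2 .\end{aligned}$$

Since $t\le t_*$, the last two terms are nonpositive.

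Q.E.D.

Inequality (6) charges each step for its error and credits it with the residual it leaves. The next error is at most a fraction of that residual, so each charge after the first is covered by the preceding credit. The theorem makes this precise.

**Theorem 3.1 (Global convergence)**

*Let $0\le\theta<1$ and $\lambda L<\Lambda(\theta)$. Suppose that the directions are $\theta$-related or, more generally, that*

$$\|e_k\|\le\theta\|\xi_k\|\qquad\text{for all }k\ge1. \tag{7}$$

*Fix $t\in(\theta,1)$ with $\lambda L\le\Lambda(t)$. Then:*

*(i) We have*

$$\sum_{k\ge1}r(x_k)^2\le\sum_{k\ge1}\|\xi_k\|^2\le\Gamma:=\frac1{t^2-\theta^2}\Big(\frac{t^2\,(f(x_0)-f_*)}{\lambda c(t)}+\|e_0\|^2\Big).$$

*In particular, $r(x_k)>\epsilon$ for at most $\Gamma/\epsilon^2$ indices $k\ge1$.*

*(ii) Every limit point of $\{x_k\}$ is critical.*

*(iii) If $f$ and $C$ are semialgebraic and $\{x_k\}$ has a limit point, the whole sequence converges.*

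**Proof:**

By Lemma 2.1, $\theta$-related directions satisfy (7). Write $c=c(t)$.

(i) Summing (6) gives, for arbitrary errors,

$$\sum_{k=1}^{N}\|\xi_k\|^2\le\frac{f(x_0)-f_*}{\lambda c}+\frac1{t^2}\sum_{k=0}^{N-1}\|e_k\|^2 . \tag{8}$$

Insert (7), collect the residuals on the left and let $N\to\infty$.

(ii) Let $\bar x$ be a limit point. By (3), for every $z\in C$ and $k\ge1$,

$$(\xi_k-g(x_k))^\top(z-x_k)\le\|z-x_k\|^2/(2\lambda).$$

Since $\xi_k\to0$, we obtain $-g(\bar x)^\top(z-\bar x)\le\|z-\bar x\|^2/(2\lambda)$. Hence $r(\bar x)=0$.

(iii) Put $\tau=\lambda c(1+\theta^2/t^2)/2$, $\ \delta=\lambda c(1-\theta^2/t^2)/2$ and

$$h_k=f(x_k)+\tau\|\xi_k\|^2-f(\bar x).$$

By (6) and (7),

$$h_k-h_{k+1}\ge\delta\big(\|\xi_k\|^2+\|\xi_{k+1}\|^2\big), \tag{9}$$

so $h_k$ decreases to $0$.

Next, $\|x_{k+1}-x_k\|\le M_1(\|\xi_k\|+\|\xi_{k+1}\|)$ for a constant $M_1$. In the general case this follows from (2), because $\|w\|\le\lambda L\|v_k\|$ and $\lambda L<1$. In the convex case $\nu_k^\top v_k\le0$ by (3), and therefore

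$$\|v_k\|^2\le q_k^\top v_k=(e_k-\xi_k+\nu_k)^\top v_k\le2\|\xi_k\|\,\|v_k\|.$$

If some $h_k$ vanishes, the sequence is thus eventually constant. Assume that all $h_k$ are positive.

Let $F$ equal $f$ on $C$ and $+\infty$ elsewhere. By (3), $\xi_k$ is a Fréchet subgradient of $F$ at $x_k$. The function $F$ is semialgebraic and continuous on its closed domain. The Łojasiewicz inequality [2, Theorem 3.1] therefore provides a ball $U$ centered at $\bar x$, an exponent $\omega\in[0,1)$ and a constant $M_2$ such that

$$|f(x_k)-f(\bar x)|^\omega\le M_2\|\xi_k\|\qquad\text{whenever }x_k\in U.$$

After shrinking $U$ we may assume $\omega\ge1/2$. As the residuals are bounded, $h_k^\omega\le M_3\|\xi_k\|$ whenever $x_k\in U$. For such $k$, concavity and (9) give

$$h_k^{1-\omega}-h_{k+1}^{1-\omega}\ge\frac{(1-\omega)\delta}{M_3}\cdot\frac{\|\xi_k\|^2+\|\xi_{k+1}\|^2}{\|\xi_k\|}\ge\frac{(1-\omega)\delta}{2M_1M_3}\,\|x_{k+1}-x_k\| .$$

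Start at an index for which $\|x_k-\bar x\|$ and $h_k$ are sufficiently small. Summing the last inequality shows, by induction, that the sequence stays in $U$ and has finite length.

Q.E.D.

**Remark 3.1**

If $g$ is available but $L$ is unknown, (6) can serve as the only acceptance test. Fix $t\in(\theta,1)$. Whenever (6) fails, halve $\lambda$ and repeat the step, and never increase $\lambda$. By Lemma 3.1 there are finitely many halvings. The proofs of (i) and (ii) apply from the last one onward.

## 4. Steplengths that Permit Cycling

The condition $\theta<1$ is needed at every noncritical point of every convex set. If $q$ is the normal vector nearest to $-g(x)$, then $\|e\|=r(x)$ and $[x+\lambda q]^+=\{x\}$ for all $\lambda$.

The steplength bounds are also exact. The examples come from making the squares discarded in Lemma 3.1 vanish.

**Theorem 4.1 (Longer steps ⇒ cycling)**

*Let $0<\theta<1$ and $\lambda L>\Lambda(\theta)$. There are a quadratic $f$ on $R^3$, whose gradient has Lipschitz constant $L$, and a compact set $C$ on which the framework, using $\theta$-related directions, alternates forever between two noncritical points. All projections along the cycle are unique.*

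*For $\Lambda=\Lambda_{\rm cvx}$ the set $C$ is a polytope. For $\Lambda=\Lambda_{\rm gen}$ it is defined by bounds and one quadratic equation whose gradient never vanishes.*

**Proof:**

Rescaling $f$, we may take $\lambda=1$. Choose $t\in(0,\theta)$ with $a:=\Lambda(t)\le L$. Write points as $X=(x,z)\in R^2\times R$.

If $t$ is small, take $C=[-1,1]^3$, $\ f=\frac a2\|x\|^2+\frac L2z^2$ and $q=-(1+t)g$. Since $a(1+t)=2$, an interior point $(x,0)\neq0$ is sent to $(-x,0)$ and back. From now on assume that $t$ is not small.

*Step 1: an extremal configuration in the plane.* We have $a\ge m\ge1-S$. We also have $a\le1+S$, trivially in the general case and by (5) in the convex case. So, with $v=(1,0)$, there is a vector $s\in R^2$ such that $\|s\|=S$ and $\|v-s\|=a$. It satisfies $1-s^\top v=(a^2+m^2)/2$. Define

$$w=v-s,\qquad e=\frac{1-m}{2m}\big((1+m)v-s\big),\qquad \xi=\frac{1+m}{2m}\big((1-m)v-s\big).$$

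Then $e-\xi=s$. From $\|(1\pm m)v-s\|^2=2(1\pm m)(1-s^\top v)$ we get $\|e\|=t\|\xi\|>0$. Finally, by (4),

$$\Big(\xi-\frac w2\Big)^{\!\top}v=\frac{1-s^\top v}{2m}-\frac{1+m}2=\frac{a^2-m^2}{4m}-\frac12=\eta-1 .$$

Choose $\epsilon>0$ so small that

$$\|e+\epsilon v\|<\theta\|\xi+\epsilon v\|, \tag{10}$$

and set $b=\xi-w/2+\epsilon v$. Its first component satisfies $b_1>\eta-1$.

*Step 2: the objective.* Let $A$ be $a$ times a reflection taking $v$ to $w/a$. Then $A$ is symmetric, $\|A\|=a$ and $Av=w$. For a parameter $M>0$ put

$$f(x,z)=\tfrac12x^\top Ax+Mz+\tfrac L2z^2,\qquad X_\pm=(\pm v/2,\,0),\qquad \nu_\pm=(\pm b,\,-M).$$

The Hessian of $f$ has norm $L$, and $g(X_\pm)=(\pm w/2,M)$.

*Step 3: the feasible set.* In the convex case $b_1>0$. Let $C$ be the part of $[-1,1]^3$ where

$$b^\top x-Mz\le b_1/2,\qquad -b^\top x-Mz\le b_1/2 .$$

Exactly one constraint is active at $X_\pm$, and its outward normal is $\nu_\pm$.

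In the general case $1+2b_1>0$. Choose a symmetric $2\times2$ matrix $B$ with first column $2b$, and with $B_{22}$ so large that $I+B$ is positive definite. Let $C$ be the part of $[-1,1]^3$ where

$$h(x,z):=\tfrac12x^\top Bx-Mz-b_1/4=0 .$$

We have $h(X_\pm)=0$ and $\nabla h(X_\pm)=\nu_\pm$. The function $\frac12\|X-X_\pm-\nu_\pm\|^2+h(X)$ is strictly convex and stationary at $X_\pm$, so $X_\pm$ is its unique minimizer.

In both cases, therefore, $[X_\pm+\nu_\pm]^+=\{X_\pm\}$.

*Step 4: the cycle.* At $X_\mp$ use the direction $q=\pm(v,0)+\nu_\pm$. By Step 3 the next iterate is $X_\pm$. The error is

$$q+g(X_\mp)=\pm(v+b-w/2,\,0)=\pm(e+\epsilon v,\,0).$$

Every vector orthogonal to $\nu_\pm$ is tangent to $C$ at $X_\pm$. Hence $r(X_\pm)$ is at least the length of the component orthogonal to $\nu_\pm$ of

$$g(X_\pm)+\nu_\pm=\pm(\xi+\epsilon v,\,0).$$

This length tends to $\|\xi+\epsilon v\|$ as $M\to\infty$. By (10), for large $M$ both points are noncritical and both directions are $\theta$-related.

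Q.E.D.

**Remark 4.1**

Without constraints, the limiting value of $\lambda L$ is $2/(1+\theta)$ for all $\theta<1$. Sufficiency follows from the descent lemma and the inequality $-g^\top q\ge\|q\|^2/(1+\theta)$, and necessity from the first example above. Convex constraints thus cost nothing up to $\theta=t_*$, and force shorter steps beyond it. For the customary steplength $1/L$, the threshold for $\theta$ is $1$ without constraints and $(\sqrt2-1)^{1/2}\approx0.644$ over all convex sets.

**Remark 4.2**

When $\lambda L=\Lambda(t)$, the factor $1/t^2$ in (8) is best possible. Indeed, for each $\theta\in(t,1)$, Theorem 4.1 gives a cycle with $\|\xi_k\|\ge\|e_k\|/\theta>0$.

## 5. The Cost of Insisting on Descent

We now require each step $p=y-x$ to lower the objective, as in [5], and let $\lambda$ vary. Short steps can no longer be excluded. The remedy is to take a short step only if it reduces the slope by a fixed factor. The rule below achieves this by a device related to Ekeland's variational principle [6].

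**Theorem 5.1 ($\theta<1/2$ ⇒ convergent descent steps exist)**

*Let $C$ be closed, $0\le\theta<1/2$, $\gamma\in(0,1)$ and $0<\bar\lambda L\le(1-\gamma)(1-2\theta)$. Let $q$ be $\theta$-related at a point $x$ with $r=r(x)>0$. Then*

$$\Psi(y,\lambda)=q^\top(y-x)-\frac{\|y-x\|^2}{2\lambda}-\frac{\lambda r^2}{8}$$

*attains its maximum over $C\times(0,\bar\lambda]$. Every maximizer satisfies $y\in[x+\lambda q]^+$ and, with $p=y-x$,*

*(a) $f(y)\le f(x)+\gamma g(x)^\top p$;*

*(b) $-g(x)^\top p\ge(\tfrac12-\theta)\,r\,\|p\|>0$.*

*A method that chooses every step in this way either stops at a critical point, or satisfies $\sum_k r(x_k)^2<\infty$ and has only critical limit points.*

**Proof:**

Since $1-\theta>1/2$, Definition 2.1 provides arbitrarily short feasible steps with $q^\top p>r\|p\|/2$. For such a step, $\Psi$ is positive at $\lambda=2\|p\|/r$. On the other hand, $\Psi\le\lambda\|q\|^2/2$, and $\Psi>0$ forces $\|p\|\le2\bar\lambda\|q\|$. The sets $\{\Psi\ge\delta\}$ with $\delta>0$ are thus compact, so the maximum is attained and is positive.

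Let $(y,\lambda)$ be a maximizer. Optimality in $y$ means that $y\in[x+\lambda q]^+$. Optimality in $\lambda$ means that $\lambda=\min\{\bar\lambda,\,2\|p\|/r\}$. Hence

$$\|v\|\ge r/2,\qquad\text{with equality if }\lambda<\bar\lambda .$$

Put $E=\frac\lambda2(\|v\|^2+r^2/4)$, so that $E\ge r\|p\|/2$. Positivity of $\Psi$ gives $q^\top p>E$, while $e^\top p\le\theta r\|p\|\le2\theta E$. Therefore

$$-g(x)^\top p\ge(1-2\theta)E,$$

which proves (b). Since $\frac L2\|p\|^2\le\lambda LE\le(1-\gamma)(-g(x)^\top p)$, the descent lemma proves (a). Together these give

$$f(x)-f(y)\ge\gamma(1-2\theta)E. \tag{11}$$

Let $\chi=1-\gamma(1-2\theta)/2<1$. By Lemma 2.1 and (2),

$$r(y)\le(1+\lambda L)\|v\|+\theta r\le(1+\lambda L+2\theta)\|v\|\le2\chi\|v\| .$$

If $\lambda<\bar\lambda$, this says $r(y)\le\chi r$. If $\lambda=\bar\lambda$, it gives $r(y)^2\le8E/\bar\lambda$. In either event,

$$r(x_{k+1})^2\le\chi^2r(x_k)^2+M\big(f(x_k)-f(x_{k+1})\big), \tag{12}$$

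with $M=8/(\gamma(1-2\theta)\bar\lambda)$. Summation shows that $\sum r(x_k)^2<\infty$.

It follows that $e_k\to0$. Also $p_k\to0$, by (11) and the inequality $\|p\|^2\le2\bar\lambda E$. For each $z\in C$, maximality at iteration $k$ gives $\Psi(z,\bar\lambda)\le q_k^\top p_k$. Along a subsequence converging to $\bar x$, this becomes

$$-g(\bar x)^\top(z-\bar x)\le\|z-\bar x\|^2/(2\bar\lambda).$$

Hence $\bar x$ is critical.

Q.E.D.

**Remark 5.1**

Theorem 5.1 is an existence result. Its rule needs the number $r(x)$ and a global maximization along the projection arc.

**Proposition 5.1 ($\theta>1/2$ ⇒ descent may be impossible)**

*For every $\theta>1/2$ there is a problem in $R^2$, with a linear objective, one quadratic equation and bounds, having a noncritical point $x$ and a $\theta$-related direction $q$ such that $f(y)>f(x)$ for all $\lambda>0$ and all $y\in[x+\lambda q]^+$.*

**Proof:**

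For $0<\epsilon<1$ let

$$C=\{x:\ x_2^2=\epsilon^2x_1^2,\ 0\le x_2\le1\},\qquad f(x)=-x_1-\frac{1-\epsilon}{\epsilon}x_2,\qquad q=\Big(-\epsilon,\ \frac{1-\epsilon}{\epsilon}\Big).$$

The set $C$ consists of two segments meeting at the origin. On the right one $f=-(2-\epsilon)x_1$, and on the left one $f=\epsilon|x_1|$. At the origin,

$$\frac{\|e\|}{r(0)}=\frac{(1+\epsilon)\sqrt{1+\epsilon^2}}{2-\epsilon},$$

which is less than $\theta$ for small $\epsilon$.

The set is symmetric about the $x_2$-axis and $q_1<0$, so every point closest to $\lambda q$ lies on the left segment. It is not the origin, because $q^\top(-1,\epsilon)=1>0$. Hence $f(y)>0=f(0)$.

Q.E.D.

If $\theta<1$, Theorem 3.1 applies to this same problem and direction. The constant-steplength method goes uphill at its first step and then converges to a critical point.

The loss of tolerance is caused by nonconvexity, as the next result shows.

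**Proposition 5.2 (Convexity ⇒ descent is possible for all $\theta<1$)**

*Let $C$ be convex and $0\le\theta<1$. Whatever $\theta$-related directions are supplied, the steplengths can be chosen so that $f$ strictly decreases at each noncritical iterate, $\sum_k r(x_k)^2<\infty$, and all limit points are critical.*

**Proof:**

Fix $t\in(\theta,1)$, $\chi\in(\theta/t,1)$ and $\bar\lambda=\Lambda_{\rm cvx}(t)/L$. Let $x$ be noncritical. The residual $\xi(\lambda)$ is continuous for $\lambda>0$. By Lemma 2.1 and the lower semicontinuity of $r$, we have $\liminf_{\lambda\to0}\|\xi(\lambda)\|\ge r(x)$.

Take $\lambda=\bar\lambda$ if $\|\xi(\bar\lambda)\|\ge\chi r(x)$. Otherwise take a smaller $\lambda$ with $\|\xi(\lambda)\|=\chi r(x)$. In both cases (6) gives

$$f(x)-f(y)\ge\lambda c(t)\Big(1-\frac{\theta^2}{t^2\chi^2}\Big)\|\xi\|^2>0 .$$

An inequality of the form (12) follows, so $\sum r(x_k)^2<\infty$. Limit points are critical by lower semicontinuity.

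Q.E.D.

## 6. Relationship to Other Algorithms

**Feasible directions.** The procedure of Dembo and Sahi [5] projects a feasible direction $d$. On a convex set, write $-g=\pi+\nu$, where $\pi$ and $\nu$ are the projections of $-g$ onto the tangent and normal cones. Suppose the cosine between $d$ and $\pi$ is at least $\mu>0$, and scale $d$ to length $\mu\|\pi\|$. Then $q=d+\nu$ is $\theta$-related with $\theta=\sqrt{1-\mu^2}$. Our theorems concern the arc of $q$, which in general differs from that of $d$. The idea of retaining the normal component is due to Gafni and Bertsekas [7], who combine it with $\epsilon$-active sets.

**Two-metric projection.** On a box, call a variable binding if it is at a bound and its component of $-g$ points outward. Let $q=-g$ on the binding variables. On the remaining set $F$ let $q_F=-Dg_F$, where $D$ is symmetric with eigenvalues in $[1-\theta,1+\theta]$. Then $q$ is $\theta$-related. Any family of positive definite matrices with bounded condition numbers can be scaled to this form.

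Bertsekas [1] enlarges the binding set by a tolerance and uses a linesearch. For his method, Wu and Xie [18] give an $O(\epsilon^{-3})$ bound, and they obtain $O(\epsilon^{-2})$ after rescaling by the distances to the bounds. Both results use a criticality measure no larger than $r$. With a constant steplength, Theorem 3.1 gives $O(\epsilon^{-2})$ for $r$ itself, without the tolerance or the rescaling.

**Normal maps.** Condition (7) can be met without computing tangent cones. Take $q_k=\nu_k+d_k$. The points $z_k=x_k+\lambda\nu_k$ then obey

$$z_{k+1}=z_k+\lambda d_k,\qquad x_{k+1}\in[z_{k+1}]^+,\qquad e_k=d_k+\xi_k .$$

Thus any $d_k$ of length $\mu\|\xi_k\|$, whose cosine with $-\xi_k$ is at least $\mu$, may be used on any closed set, provided $\lambda L<\mu^2/(2-\mu^2)$.

Here $\xi_k$ is the value at $z_k$ of Robinson's normal map [14]. A merit function of the form $f+\tau\|\xi\|^2$, as in (9), was used by Ouyang and Milzarek [11] for problems with a convex nonsmooth term.

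**Inexact gradients.** Relative errors are classical in unconstrained minimization [13], and exact rates are known for strongly convex objectives [4]. With convex constraints, errors are usually compared with the length of a projected gradient step divided by $\lambda$ (see, for example, [19]). That quantity is at most $r(x)$ and can be far smaller. In the example of Section 3 it is $\delta/\lambda$, while $r=1$.

Xu, Jin and Yang [20] prove an estimate of the type (8) for nonconvex regularizers. The factor multiplying the errors in such an estimate determines the tolerance it yields, and Remark 4.2 identifies the optimal factor. Our proof of Lemma 3.1 follows the style of performance estimation [16], where its first inequality for $f$ also appears.

**Nonconvex sets.** Schneider and Uschmajew [15] project gradient-related tangent directions. They need additional regularity at the limit point to conclude criticality. The analyses in [10, 12] need no regularity but use the exact gradient. The methods of [8, 17] admit other directions, but revert toward an exact projected gradient step as they backtrack. Theorem 3.1 uses no such fallback, and every direction may carry the full relative error.

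## 7. Summary and Conclusions

Table 7.1 collects the thresholds for objectives that have a Lipschitz gradient and are bounded below on the feasible set. Each entry is exact for its class of sets: convergence can be guaranteed strictly below it, and there are counterexamples strictly above it. We have not settled the boundary cases $\lambda L=\Lambda(\theta)$ and $\theta=1/2$.

**Table 7.1 Thresholds for $\theta$-related projection methods**

| Feasible set | Threshold for $\theta$, descent required | Threshold for $\theta$, constant steplength | Threshold for $\lambda L$, given $0<\theta<1$ |
|---|---|---|---|
| $R^n$ (classical) | $1$ | $1$ | $2/(1+\theta)$ |
| Closed and convex | $1$ | $1$ | $\Lambda_{\rm cvx}(\theta)$ |
| Closed | $1/2$ | $1$ | $(1-\theta^2)/(1+\theta^2)$ |

The descent tests therefore do not widen the margin for error in any of the three classes, and on general closed sets they halve it. With a suitable constant steplength, the quantity that decreases at every step after the first is the objective plus a multiple of the squared residual.
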